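# Least-Error MILP Relaxations of Convex Algebraic Curves Are Compact on Every Interval Only for Conics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $\nu$ binary variables, the parabola has a mixed integer linear relaxation that attains the least possible error using only $O(\nu)$ variables and constraints. We determine how far this extends to constraints $y=f(x)$ with $f$ algebraic and $f''>0$, for the absolute error and with real coefficients allowed. If the curve is a conic, size $\Theta(\nu)$ is attainable on every interval. Otherwise, on almost every interval, every relaxation of least error has size $\Omega(2^{\nu/2}/\sqrt{\nu})$, which is tight up to the factor $\sqrt\nu$. The same bound holds for $y=x^3$ on $[0,1]$, where one additional binary variable reduces the size to $O(\nu)$. For the exponential and the cosine, the optimal size is $\Theta(2^{\nu/2})$ on almost every interval without inflection points.

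**Key words:** Mixed integer programming, Disjunctive programming, Extended formulations, Lower bounds, Algebraic curves

## 1. Introduction

A mixed integer linear program (MILP) with $\nu$ binary variables describes a union of at most $2^\nu$ polyhedra, which limits how tightly it can enclose a curve. For a convex function of one variable, the best breakpoints are those that equalize the error, and they can be found greedily [5, 6]. Standard formulations of the resulting set use $\nu$ binary variables but on the order of $2^\nu$ continuous ones [14].

Some curves admit much smaller formulations. Building on the folding constructions of [2, 3], Gomez-Abejon and Hicks [9] obtain relaxations of total size $O(\nu)$ for constraints with affine symmetries. For the parabola with absolute error, and for the circle with radial error, they prove that no relaxation with $\nu$ disjunctions has smaller error, whatever its size. For the cosine, they prove only that the number of disjunctions is optimal up to a constant factor.

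This raises the question of which constraints have relaxations that are both compact and exactly optimal. Let $s_\nu$ be the smallest size of a relaxation of $y=f(x)$ that has the least absolute error possible with $\nu$ disjunctions. We show that, among algebraic curves, $s_\nu=O(\nu)$ on all intervals characterizes the conics, and that every other curve needs exponential size on almost all intervals. Table 1 lists the results. In particular, affine symmetry does not suffice: the exponential has it, and the cubic and the cosine are projections of curves that have it.

**Table 1.** Size of least-error relaxations. Except in the second row, intervals lie in an open interval where $f$ is analytic and $f''\neq0$.

| Constraint | Intervals | Lower bound on $s_\nu$ | Upper bound on $s_\nu$ |
|---|---|---|---|
| Conic | all | $\nu$ | $O(\nu)$ |
| $y=x^3$ | $[0,1]$ | $\Omega(2^{\nu/2}/\sqrt\nu)$ | $O(2^{\nu/2})$ |
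| Algebraic, not a conic | almost all | $\Omega(2^{\nu/2}/\sqrt\nu)$ | $O(2^{\nu/2})$ |
| $y=e^x$, $y=\cos x$ | almost all | $\sqrt{2^\nu-1}$ | $O(2^{\nu/2})$ |

The closest earlier lower bounds concern linear extended formulations of polygons. Fiorini, Rothvoß and Tiwary [7] prove a bound of $\sqrt{2n}$ for $n$-gons with algebraically independent coordinates. By counting, they also obtain $\Omega(\sqrt{n/\log n})$ for some lattice $n$-gons. Related square-root upper bounds appear in [4, 12]. In our problem the curve is fixed and all breakpoints depend on just two parameters, so the main task is to show that they are still independent in a suitable sense. We know of no earlier lower bound on $s_\nu$ that is superlinear in $\nu$ for a specific curve.

Section 2 describes the relaxations of least error and a way to formulate them. Section 3 proves the bounds in Table 1, with the main result in Section 3.3. Section 4 discusses what remains open.

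## 2. General Construction

We write $n=2^\nu$ throughout. We only treat convex functions, since the concave case follows by changing the sign of $y$.

**DEFINITION 1.** A *disjunctive linear programming relaxation* (DLPR) of $y=f(x)$ over $[a,b]$ with $\nu$ disjunctions is a set
$$Q\cap\bigcap_{j=1}^\nu\left(Q_j^0\cup Q_j^1\right)\subseteq\mathbb R^N$$
whose projection on the first two coordinates $(x,y)$ contains the graph of $f$ over $[a,b]$. The polyhedra $Q,Q_j^0,Q_j^1$ are given by real linear equations and inequalities.

Its *size* is $N$ plus the number of constraints. Its *pieces* are the projections of the $n$ polyhedra $Q\cap\bigcap_jQ_j^{z_j}$, for $z\in\{0,1\}^\nu$. Its *error* is the supremum of $|y-f(x)|$ over the points of the pieces with $a\le x\le b$. We let $\varepsilon_\nu$ be the least possible error, and $s_\nu$ the least size among DLPRs that attain it.

A binary variable is a special disjunction. We prove all lower bounds for DLPRs and all upper bounds with MILPs.

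**DEFINITION 2.** For $f$ differentiable and strictly convex, let
$$D(x,c)=f(x)-f(c)-f'(c)(x-c).$$
A *chain* of height $\varepsilon>0$ is a sequence $x_0<x_{1/2}<x_1<\dots<x_n$ with $D(x_k,x_{k+1/2})=D(x_{k+1},x_{k+1/2})=\varepsilon$ for all integers $0\le k<n$.

We write $P_k=(x_k,f(x_k))$ and let $L_k$ be the line through $P_k$ and $P_{k+1}$. Then $L_k$ is the tangent at $x_{k+1/2}$, raised by $\varepsilon$. The *band* of these points is
$$\bigcup_{k=0}^{n-1}\Big([P_k,P_{k+1}]+\{0\}\times[-\varepsilon,0]\Big).\tag{1}$$

**LEMMA 1.** *Suppose that a chain of height $\varepsilon$ has $x_0=a$ and $x_n=b$. Then $\varepsilon_\nu=\varepsilon$, and the band (1) attains this error. In every DLPR with $\nu$ disjunctions and error $\varepsilon$, each line $L_k$ is the affine hull of a face of a piece, and there are $n$ distinct pieces.*

*Proof.* The band contains the graph and has error $\varepsilon$. Theorem 1 below formulates it with $\nu$ binary variables.

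Consider any DLPR with error at most $\varepsilon$. For each piece that meets the graph, take the smallest closed interval containing the abscissas of the intersection. The piece contains the chord over this interval, so the chord is at most $\varepsilon$ above the graph. By strict convexity, the interval cannot strictly contain any $[x_k,x_{k+1}]$.

These intervals cover $[a,b]$. Order a minimal subcover from left to right as $[\alpha_1,\beta_1],\dots,[\alpha_r,\beta_r]$, where $r\le n$. Since $\alpha_1=a$ and $\alpha_{i+1}\le\beta_i$, induction gives $\beta_i\le x_i$, and hence $r=n$. The same argument from the right gives $\alpha_i\geq x_{i-1}$. The intervals are therefore exactly the $[x_k,x_{k+1}]$, and the error equals $\varepsilon$.

The piece containing $[P_k,P_{k+1}]$ has no point above $L_k$. Otherwise, by convexity, it would have such a point with abscissa $x_{k+1/2}$, and the error there would exceed $\varepsilon$. Thus $L_k$ supports the piece along a segment. □

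We will need to vary the chain. Let $f$ be analytic with $f''>0$ on an open interval $I$. Then $D(x,c)=(x-c)^2W(x,c)$, where $W$ is positive and analytic and $W(x,x)=f''(x)/2$. The function $\delta=(x-c)\sqrt W$ satisfies $\partial_x\delta>0>\partial_c\delta$. Hence the equations
$$x_0=a,\qquad\delta(x_k,x_{k+1/2})=-h,\qquad\delta(x_{k+1},x_{k+1/2})=h\tag{2}$$
define analytic functions $x_j(a,h)$, with $x_j(a,0)=a$ and $\partial_hx_j>0$ for $j>0$. For $h>0$ they form a chain of height $h^2$.

Let $\mathcal U_n$ be the open set of pairs $(a,h)$ for which $x_0,\dots,x_n$ exist in $I$. By monotonicity, its section at each $a$ is an interval containing $0$, so $\mathcal U_n$ is connected. Given $a<b$ in $I$, we can increase $h$ until $x_n=b$, because until then the chain stays in the compact set $[a,b]$, where $\delta$ is bounded. Thus $(a,h)\mapsto(a,x_n)$ is a diffeomorphism from $\mathcal U_n\cap\{h>0\}$ onto $\{(a,b)\in I^2:a<b\}$. "Almost every interval" refers to Lebesgue measure on the latter set.

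To formulate (1), we need to multiply a continuous variable by a function of the binary variables.

**DEFINITION 3.** Consider a system of homogeneous complex linear equations in an input $v$, an output $w$ and auxiliary variables. Each equation is either always active, or active only when a specified bit $z_j$ has a specified value. The system *computes* $\phi:\{0,1\}^\nu\to\mathbb C$ if, for every $z$, the solutions of the active equations project onto the line $w=\phi(z)v$. The *cost* of $\phi$ is the least number of variables and equations in such a system.

A function of one bit has cost $O(1)$. Sums are computed by sharing inputs, products by composing systems, and the reciprocal of a nowhere zero function by exchanging input and output. Costs add under these operations, up to a constant. In particular, $k(z)=\sum_j2^{j-1}z_j$ has cost $O(\nu)$, and so does $\lambda^{k(z)}$ for each $\lambda\ne0$.

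**THEOREM 1.** *Let $P_0,\dots,P_n\in\mathbb R^2$ be arbitrary. If the coordinates of $P_{k(z)}$ and $P_{k(z)+1}$ have cost at most $c$, then (1) has a MILP formulation with $\nu$ binary variables and size $O(c+\nu)$. One can always take $c=O(2^{\nu/2})$.*

*Proof.* We impose
$$(x,y)=\lambda P_{k(z)}+(1-\lambda)P_{k(z)+1}-(0,\theta),\qquad0\le\lambda\le1,\quad0\le\theta\le\varepsilon.$$
The four products are computed by the given systems, split into real and imaginary parts. An equation $\ell=0$ that is active when $z_j=0$ becomes $-Mz_j\le\ell\le Mz_j$, and we use $1-z_j$ in the opposite case.

To choose $M$, fix for each system and each $z$ one solution with input $1$. Let $M$ bound all values $|\ell|$ at these finitely many solutions. Scaling them gives feasible values for every input in $[0,1]$, so the formulation is exact.

For the last claim we use the classical device of splitting a lookup table into rows and columns. Write $z=(z',z'')$, with halves of length $\lceil\nu/2\rceil$ and $\lfloor\nu/2\rfloor$. For binary words $\alpha$ shorter than $z'$ and bits $i$, impose
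$$v_\emptyset=v,\qquad v_\alpha=v_{\alpha0}+v_{\alpha1},\qquad v_{\alpha i}=0\ \text{ if }z'_{|\alpha|+1}\ne i.$$
Among the words of full length, this gives $v_{z'}=v$ and $v_\alpha=0$ otherwise. For words $\beta$ as long as $z''$, set $w_\beta=\sum_\alpha\phi(\alpha,\beta)v_\alpha$, summing over words of full length. For shorter $\beta$, impose $w_\beta=w_{\beta i}$ if $z''_{|\beta|+1}=i$. Then $w_\emptyset=\phi(z)v$, and the system has $O(2^{\nu/2})$ variables and equations. □

## 3. Optimal Formulations

As in [7], we begin by expressing the geometry of a formulation in terms of its coefficients. For a DLPR of size $s$, let $\xi$ list its coefficients, its right-hand sides and the number $\varepsilon_\nu$. This vector has at most $s^2$ entries. We say that a number *has degree at most $d$ over a field $F$* if it equals $A(\xi)/B(\xi)$, for polynomials $A,B$ over $F$ of degree at most $d$ with $B(\xi)\neq0$.

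**LEMMA 2.** *If a nonvertical line is the affine hull of a face of a piece, its slope and intercept have degree $O(s)$ over $\mathbb Q$. The rational functions involved come from a finite list that depends only on $s$. In the least-error case of Lemma 1, the coordinates of $P_1,\dots,P_{n-1}$ also have degree $O(s)$.*

*Proof.* The preimage of the face is a face of one of the polyhedra $Q\cap\bigcap_jQ_j^{z_j}$. Its affine hull projects onto the line, and is obtained by turning some constraints into equations. Adding $x=0$ or $x=1$ gives a consistent linear system that determines $y$. By Cramer's rule, this value is a ratio of minors of order at most $s$. Finally, $P_k$ is the intersection of $L_{k-1}$ and $L_k$, which have different slopes. □

A polynomial is *multiaffine* if it has degree at most one in each variable. We call a family of numbers or functions *dependent over $F$* if finitely many of its members satisfy a nonzero multiaffine relation over $F$, and *independent* otherwise. This is much weaker than algebraic independence. For instance, a sequence is independent if no term lies in the field generated over $F$ by the previous terms. The next lemma is the counting argument of Shoup and Smolensky [13].

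**LEMMA 3.** *If $r$ numbers have degree at most $d$ over $F$ and $2^r>(rd+1)^{s^2}$, they are dependent over $F$. The relation can be chosen to depend only on the rational functions that represent them.*

*Proof.* Write the numbers as $A_i(\xi)/B_i(\xi)$. The $2^r$ polynomials $\prod_{i\in J}A_i\prod_{i\notin J}B_i$, for $J\subseteq\{1,\dots,r\}$, lie in a space of dimension at most $(rd+1)^{s^2}$. Evaluate a linear relation among them at $\xi$ and divide by $\prod_iB_i(\xi)$. □

Consequently, if at least $n-2$ numbers of degree $O(s)$ are independent, then
$$s=\Omega\left(\sqrt{n/\log n}\right)=\Omega\left(2^{\nu/2}/\sqrt\nu\right).\tag{3}$$

### 3.1. Conic Constraints

On a conic, a chain is a Poncelet polygonal line, and it may be governed by addition on an elliptic curve [11]. This happens, for instance, on a circular arc with absolute error. We first show that such additions have low cost. We use the standard properties of the Weierstrass functions $\sigma$ and $\wp$ of a lattice $\Lambda$ [15, Chapter XX].

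**LEMMA 4.** *Let $\phi$ be an elliptic function of order at most $4$, with no pole at the points $U(z)=u_0+k(z)\eta$. Then $\phi(U(z))$ has cost $O(\nu)$.*

*Proof.* We may assume $\nu\geq2$. The function $\phi$ is a constant times a product of at most four ratios $\sigma(u-\alpha)/\sigma(u-\beta)$, where each $\beta$ is a pole of $\phi$. It suffices to treat one ratio.

Choose $c_1,\dots,c_\nu$ with sum $u_0$, and set $u_j^i=c_j+i2^{j-1}\eta$ for $i\in\{0,1\}$. Then $U(z)=\sum_ju_j^{z_j}$. For a generic choice, points with different $j$ are distinct modulo $\Lambda$, and no $u_j^i$ is congruent to $-\alpha$ or $-\beta$.

Let $V$ be the space of entire functions $\sigma^{\nu+1}g$, where $g$ is in the span of $1,\wp,\wp',\dots,\wp^{(\nu-1)}$. Its dimension is $\nu+1$. Since the zeros displayed in
$$G_z(u)=\sigma(u+U(z))\prod_j\sigma(u-u_j^{z_j})$$
sum to $0$, we have $G_z\in V$. If $G\in V$ vanishes at all $u_j^{z_j}$, then $G/G_z$ is elliptic with at most one simple pole, and so it is constant.

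Take the coordinates of $G\in V$ as auxiliary variables, and impose
$$G(u_j^i)=0\ \text{ if }z_j=i,\qquad v=G(-\beta),\qquad w=G(-\alpha).$$
Since $G_z(-\beta)\neq0$, this system computes
$$\frac{G_z(-\alpha)}{G_z(-\beta)}=\frac{\sigma(U(z)-\alpha)}{\sigma(U(z)-\beta)}\prod_j\frac{\sigma(-\alpha-u_j^{z_j})}{\sigma(-\beta-u_j^{z_j})}.$$
The last product consists of $\nu$ nonzero functions of one bit, so we can divide by it at cost $O(\nu)$. □

**THEOREM 2.** *Let $f$ be analytic with $f''>0$ on $I$, and suppose its graph lies on a conic. On every interval $[a,b]\subset I$, a MILP with $\nu$ binary variables and size $O(\nu)$ attains the error $\varepsilon_\nu$. The implied constant is absolute, and $s_\nu\geq\nu$.*

*Proof.* The $2^\nu$ distinct pieces in Lemma 1 come from distinct subsets of the constraints, so $s_\nu\geq\nu$.

Let $C$ be the complex projective conic, which is smooth. Let $C'\neq C$ be its translate by $(0,\varepsilon_\nu)$, so that each $L_k$ is tangent to $C'$. The pairs $(P,L)$ with $P\in C\cap L$ and $L$ tangent to $C'$ form a curve of bidegree $(2,2)$ in $\mathbb P^1\times\mathbb P^1$. Both of its projections are finite, with two points in a general fiber.

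Its normalization $E$ therefore has two involutions: $\iota_1$ exchanges the points over a given $L$, and $\iota_2$ exchanges those over a given $P$. Let $T=\iota_2\iota_1$, and choose $e\in E$ over $(P_0,L_0)$. Consecutive points and consecutive lines of the chain are distinct. Hence, for $0\le k<n$, the point $T^ke$ lies over $(P_k,L_k)$ and $\iota_1T^ke$ lies over $(P_{k+1},L_k)$. The coordinates of $P_k$ and $P_{k+1}$ are thus finite values at $T^ke$ of four meromorphic functions, each of degree at most $4$.

Either $E$ is connected of genus at most one, or it consists of two rational curves exchanged by both involutions. In genus one, each involution has rational quotient and so has the form $u\mapsto c-u$. Then $T$ is a translation and Lemma 4 applies.

Otherwise, $T$ is a Möbius transformation of the rational component containing $e$, and it does not fix $e$. In a suitable coordinate, $T^ke$ equals $u_0+k$ or $u_0\lambda^k$. A rational function of bounded degree in either expression, with no pole at these points, has cost $O(\nu)$. Theorem 1 completes the proof. □

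### 3.2. Cubic Constraints

The simplest algebraic curve beyond the conics has an elementary lower bound on an explicit interval.

**THEOREM 3.** *For $y=x^3$ over $[0,1]$, we have $s_\nu=\Omega(2^{\nu/2}/\sqrt\nu)$.*

*Proof.* Here $D(x,c)=x^3-3c^2x+2c^3$. Consider the chain of height $1$ with $x_0=0$. Dividing it by $x_n$ gives the chain for $[0,1]$. By Lemma 2, the ratios $x_k/x_1$ for $2\le k<n$ have degree $O(s)$ in any least-error DLPR. By (3), it suffices to show that they are independent over $\mathbb Q$.

Write $t_i=x_{i/2}$ and $K_i=\mathbb Q(t_0,\dots,t_i)$. We prove the stronger statement that $t_{i+1}\notin K_i$ for $i\geq1$. Define
$$G_i(X)=\begin{cases}D(X,t_i)-1&\text{for odd }i,\\ D(t_i,X)-1&\text{for even }i.\end{cases}$$
This cubic has roots $t_{i-1}$, $t_{i+1}$ and a third real root $t'_{i+1}$. The third root is negative. Indeed, for odd $i$ the roots sum to zero, and for even $i$ their pairwise products sum to zero.

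We have $t_1=2^{-1/3}$ and $t_2=\sqrt3\,t_1\notin K_1$. Now let $i\ge2$ and suppose $t_i\notin K_{i-1}$. The quadratic $G_{i-1}(X)/(X-t_{i-2})$ is then irreducible over $K_{i-1}$. Hence some embedding $K_i\to\mathbb R$ sends $t_i$ to $t=t_i'<0$.

If $t_{i+1}$ belonged to $K_i$, then $G_i$ would split over $K_i$, and its image would split over $\mathbb R$. However, the critical values of $D(X,t)$ are $0$ and $4t^3$, and those of $D(t,X)$ are $0$ and $t^3$. All are less than $1$, so the image of $G_i$ has two nonreal roots. This contradiction completes the induction. □

The bound persists slightly above the least error, but disappears with one more binary variable.

**COROLLARY 1.** *For every $\nu\ge2$ there is a rational tolerance $\varepsilon$ such that, for relaxations of $y=x^3$ over $[0,1]$ with error at most $\varepsilon$:*

1. *the least number of disjunctions is $\nu$;*
2. *every DLPR with $\nu$ disjunctions has size $\Omega(2^{\nu/2}/\sqrt\nu)$;*
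3. *some MILP with $\nu+1$ binary variables has size $O(\nu)$.*

*Proof.* Since $\varepsilon_\nu<\varepsilon_{\nu-1}$, the first claim holds for every $\varepsilon$ slightly above $\varepsilon_\nu$.

For the second claim, fix a size $s$ that Lemma 3 excludes in the proof of Theorem 3. Suppose that a sequence of DLPRs of that size has errors tending to $\varepsilon_\nu$. Along a subsequence, the intervals in the proof of Lemma 1 converge. By the covering argument there, their limits are the intervals $[x_k,x_{k+1}]$ of the optimal chain.

In the corresponding piece, take an edge of the upper boundary over $x_{k+1/2}$. Its line is on or above the graph at both ends of the piece's interval, and is at most $\varepsilon_\nu+o(1)$ above it at $x_{k+1/2}$. This line therefore converges to $L_k$.

Intersect consecutive lines and form the ratios of abscissas as in Theorem 3. By Lemmas 2 and 3, they satisfy one fixed nonzero multiaffine relation over $\mathbb Q$ along a further subsequence. The relation passes to the limit, which contradicts independence. Only finitely many sizes are involved, so the second claim holds for all $\varepsilon$ sufficiently close to $\varepsilon_\nu$.

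For the third claim, the height of the chord over $[\alpha,\beta]$ above the graph at the midpoint is
$$\tfrac38(\alpha+\beta)(\beta-\alpha)^2\geq\tfrac34\Big(\int_\alpha^\beta\sqrt x\,dx\Big)^2.$$
Some interval of the chain has integral at least $2/(3n)$, so $\varepsilon_\nu\geq1/(3n^2)$. On the uniform grid with $2n$ intervals, the chords are within $3/(16n^2)$ of the graph, because $f''\le6$. The grid points are polynomials of degree at most three in their index, so Theorem 1 formulates their band in size $O(\nu)$. □

### 3.3. Algebraic Constraints

We call $f$ algebraic if its graph satisfies a nonzero polynomial equation. Our main result is a converse to Theorem 2.

**THEOREM 4.** *Let $f$ be algebraic and analytic with $f''>0$ on an open interval $I$. If its graph does not lie on a conic, then $s_\nu=\Omega(2^{\nu/2}/\sqrt\nu)$ on almost every interval $[a,b]\subset I$. The implied constant depends only on $f$.*

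The proof continues a multiaffine relation to an arbitrary point of the complex curve and magnifies that point, which leaves a monomial curve. Very few monomial curves allow such relations, and a degree count then forces a conic. The magnification follows Painlevé's $\alpha$-method, and the tracking of poles resembles singularity confinement [10]. A similar passage from local branches to conics is used for integrable billiards in [8].

We first extend chains to germs of holomorphic curves $(x(\tau),y(\tau))$ with $x'\ne0$ and $x'y''-x''y'\neq0$. The function
$$D(\tau,\kappa)=y(\tau)-y(\kappa)-\frac{y'(\kappa)}{x'(\kappa)}\big(x(\tau)-x(\kappa)\big)$$
is $(\tau-\kappa)^2$ times a nonvanishing function, so it has a holomorphic square root $\delta$. Equations (2), solved in both directions, define germs $\tau_j(\tau_0,h)$ at $h=0$ for all $j\in\frac12\mathbb Z$.

**DEFINITION 4.** A holomorphic function $\rho$ on the curve is *recurrent* at the base point if both sequences of germs $(\rho(\tau_k))_{k\in\mathbb Z}$ and $(\rho(\tau_{k+1/2}))_{k\in\mathbb Z}$ are dependent over $\mathbb C$.

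This property does not depend on the parametrization. Changing the sign of $\delta$ or multiplying $D$ by a nonzero constant only rescales $h$, and so preserves every relation.

**LEMMA 5.** *Let $p,q$ be distinct nonzero integers. If the function $\tau$ is recurrent on the curve $(\tau^p,\tau^q)$ at $\tau=1$, then $\{0,p,q\}$ consists of three consecutive integers.*

*Proof.* Replacing $\tau$ by $1/\tau$ preserves dependence and changes the signs of $p$ and $q$. We may therefore assume $q>0$.

Let $\psi_j(h)=\tau_j(1,h)$. Then $\psi_j(h)=1+cjh+O(h^2)$ with $c\ne0$. Since $D$ is homogeneous of degree $q$, we have
$$\tau_j(\mu,\mu^{q/2}h)=\mu\,\psi_j(h)\tag{4}$$
for $\mu$ near $1$. Define meromorphic germs at $w=0$ by
$$t_j(w)=w^{-2}\psi_j(w^q),\qquad T(w)=w\,\psi_1(w^q)^{-1/2}=w-\tfrac c2w^{q+1}+\cdots.$$
Equation (4) and the identity $\psi_{j+1}(h)=\tau_j(\psi_1(h),h)$ give $t_j\circ T=t_{j+1}$. Homogeneity also gives $D(t_k,t_{k\pm1/2})=1$ for integers $k$. With $p'=q-p$, this reads
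$$p\,t_k^q+p'\,t_{k\pm1/2}^q-q\,t_k^p\,t_{k\pm1/2}^{p'}=p.\tag{5}$$

We claim that the field $K$ generated over $\mathbb C$ by all the $t_j$ is finitely generated. By (4), a relation among the $\tau_j$ holds for $\mu\psi_j(h)$ identically in $\mu$, and hence holds for the $t_j$. Thus the terms with integer index are dependent, and so are the terms with half-integer index.

In each of these two sequences, take a shortest dependent block of consecutive terms. Composition with $T$ carries its relation to every block of the same length. Write the relation as $At+B=0$, where $t$ is the first or last term of the block and $A,B$ are multiaffine in the others. If $A$ vanished on those terms, so would $B$, and a shorter block would be dependent. Hence both end terms of every such block are rational functions of the other terms. This proves the claim.

By (5), $K$ has transcendence degree one, so it is the function field of a compact Riemann surface $\Gamma$. The order of vanishing at $w=0$ determines a point of $\Gamma$. Composition with $T$ is a nontrivial automorphism of $K$ that preserves the leading term of every germ. The corresponding automorphism of $\Gamma$ therefore fixes this point with derivative $1$, and so it has infinite order.

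In positive genus, the automorphisms that fix a point form a finite group. Thus $\Gamma$ is a sphere and the automorphism is conjugate to a translation. In other words,
$$K=\mathbb C(u),\qquad u\circ T=u+1,$$
where $u$ has a pole at $w=0$. If this pole has order $l$, the expansion of $T$ shows that $u\circ T-u$ has order of vanishing $q-l$. Hence $l=q$. Each $t_j$ has a double pole in $w$, so as a rational function of $u$ it has a pole of order $2/q$ at infinity. In particular, $q\in\{1,2\}$.

If $p,p'>0$, then $(p,q)=(1,2)$ and we are done. Otherwise they have opposite signs. Suppose first that $p>0>p'$. At a finite value of $u$, let $i$ and $j$ be the orders of vanishing of the adjacent terms $t_k$ and $t_{k\pm1/2}$. The terms on the left of (5) have orders $qi$, $qj$ and $pi+p'j=qi+p'(j-i)$, and their sum has order zero. There are three cases:

- If $i=j$, then $i\le0$.
- If $i>j$, the unique smallest order is $qj$, so $j=0$.
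- If $i<j$, the unique smallest order is $pi+p'j$, so $pi+p'j=0$ and $0<i<j$.

In every case, a pole of one term is also a pole of the adjacent term. A finite pole would therefore be shared by all the functions $t_k(u)=t_0(u+k)$, giving $t_0$ infinitely many poles. It follows that all terms of both sequences are polynomials in $u$, of degree $2/q$.

At a zero of $t_{1/2}$ only the third case is possible, so $0<i<j\le2/q$. This forces $q=1$, $i=1$ and $j=2$, and then $(p,p')=(2,-1)$. If instead $p'>0>p$, exchanging the two sequences gives $(p,p')=(-1,2)$. Thus $\{0,p,q\}$ is $\{0,1,2\}$ or $\{-1,0,1\}$. □

Now let $X$ be the compact Riemann surface of the algebraic function $f$, with function field $\mathbb C(x,y)$. The expression
$$\omega=(x'y''-x''y')\,d\tau^3=\frac{d^2y}{dx^2}\,dx^3$$
is a nonzero meromorphic cubic differential on $X$.

Fix any point $o\in X$ and a function $\rho\in\mathbb C(x,y)$ with a simple zero at $o$. By cancelling leading terms, we find
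$$\bar x=\rho^p+\cdots\in\operatorname{span}(1,x),\qquad\bar y=\rho^q+\cdots\in\operatorname{span}(1,x,y),$$
where $0,p,q$ are distinct integers and the omitted terms have higher order at $o$. Let $X^\circ$ be $X$ without the poles of $x,y,\rho$ and the zeros of $dx$ and $\omega$.

**LEMMA 6.** *If $\rho$ is recurrent at some point of $X^\circ$, then $\{0,p,q\}$ consists of three consecutive integers.*

*Proof.* Let $H$ be a multiaffine relation for one of the two sequences. By the identity theorem, the set of points of $X^\circ$ at which $H$ holds is both open and closed. Since $X^\circ$ is connected, $H$ holds at all of its points, including those near $o$.

Use $\rho$ as a local coordinate at $o$, and consider the curves
$$\tau\mapsto\big(\lambda^{-p}\bar x(\lambda\tau),\ \lambda^{-q}\bar y(\lambda\tau)\big).$$
They depend holomorphically on $(\tau,\lambda)$ near $(1,0)$, and equal $(\tau^p,\tau^q)$ at $\lambda=0$. Since $pq(q-p)\neq0$, their chains $\tau_j(\tau_0,h,\lambda)$ are holomorphic near $(1,0,0)$.

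For $\lambda\ne0$, this affine change of $(x,y)$ only multiplies $D$ by a nonzero constant. Hence $H$ vanishes on the corresponding terms $\lambda\tau_j$. Divide by $\lambda^r$, where $r$ is the lowest degree of a monomial of $H$, and let $\lambda\to0$. The part of $H$ of degree $r$ is then a nonzero multiaffine relation for the chain of $(\tau^p,\tau^q)$. This works for both sequences, so Lemma 5 applies. □

*Proof of Theorem 4.* Suppose first that $\{0,p,q\}$ consists of consecutive integers at every point $o$. Write them as $-l_o,1-l_o,2-l_o$. The order of $\omega$ at $o$ is then $p+q-3=-3l_o$.

The number $l_o$ is the pole order at $o$ of a general combination of $1,x,y$, so $\sum_ol_o$ is the degree $d$ of the plane curve. A cubic differential on a surface of genus $g$ has total order $6g-6$. Thus $6g-6=-3d$, and $d=2-2g\le2$, contrary to the hypothesis.

By Lemma 6, some $\rho\in\mathbb C(x,y)$ is therefore not recurrent at any point of $X^\circ$. Choose such a point on the real arc over $I$. One of the two sequences $\rho(x_k(a,h))$ and $\rho(x_{k+1/2}(a,h))$ is independent over $\mathbb C$ there.

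Both sequences can be recovered from a formulation. Let $m=dy/dx$ and $\ell=y-mx$ be the slope and intercept of the tangent. We have $x=-d\ell/dm$, which lies in $\mathbb C(m,\ell)$ by implicit differentiation. Hence
$$\rho=R_1(x,y)=R_2(m,\ell)$$
for fixed rational functions $R_1,R_2$. Let $F$ be the countable field generated by their coefficients. The tangent at $x_{k+1/2}$ is $L_k$ lowered by $\varepsilon_\nu$. By Lemma 2, the numbers $\rho(x_k)$ and $\rho(x_{k+1/2})$ for $1\le k<n$ have degree $O(s)$ over $F$ in any least-error DLPR, provided the denominators of $R_1,R_2$ do not vanish on the chain.

A nonzero analytic function on the connected set $\mathcal U_n$ vanishes only on a null set. We apply this to those denominators, and to each nonzero multiaffine polynomial over $F$ evaluated on the independent sequence, after clearing denominators. Over all $\nu$, there are countably many such conditions. So on almost every interval and for every $\nu$, we obtain $n-1$ numbers of degree $O(s)$ that are independent over $F$. The result follows from (3). □

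For example, among the powers $x^\alpha$ on $(0,\infty)$ with rational $\alpha\ne0,1$, only $x^2$, $\sqrt x$ and $1/x$ have least-error relaxations of size polynomial in $\nu$ on every interval.

### 3.4. Exponential and Trigonometric Constraints

Theorem 4 is false without the hypothesis that $f$ is algebraic. For $f=-\log x$, the function $D(x,c)$ depends only on $x/c$. The breakpoints are then $a\lambda^k$, and Theorem 1 gives $s_\nu=O(\nu)$.

For many other transcendental functions we can determine the exact order of $s_\nu$. We use a theorem of Ax [1]: if $u_1,\dots,u_r\in h\,\mathbb C[[h]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r$ over $\mathbb C$.

**THEOREM 5.** *Let $f$ be analytic with $f''>0$ on $I$, and let $t(x)=\int\sqrt{f''(x)}\,dx$. Suppose there is an analytic function $g:I\to\mathbb C$ such that $g$ and $e^g$ are algebraic over $\mathbb C(x,f)$, and $g$ is not a polynomial in $t$. Then on almost every interval $[a,b]\subset I$ we have $s_\nu\geq\sqrt{2^\nu-1}$ for all $\nu$, and hence $s_\nu=\Theta(2^{\nu/2})$.*

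*Proof.* For an analytic function $\phi(a,h)$, define $\Delta\phi=\phi(x_1(a,h),h)-\phi(a,h)$. By (2), we have $x_1=a+h\sqrt{8/f''(a)}+O(h^2)$. Induction on $j$ gives
$$\sum_{k=0}^j(-1)^{j-k}\binom jk\,g(x_k)=\Delta^jg=8^{j/2}h^j\,\frac{d^jg}{dt^j}(a)+O(h^{j+1}).$$
None of these derivatives vanishes identically, so we can fix $a$ where the first $n-1$ of them are nonzero. The series $\Delta^jg$ for $1\le j<n$ then have distinct orders in $h$. They lie in the span of the $n-1$ series $g(x_k)-g(a)$ with $1\le k<n$, which must therefore be linearly independent.

By Ax's theorem and the hypothesis on $g$, some $n-1$ of the functions $x_k,f(x_k)$ with $1\le k<n$ are algebraically independent over $\mathbb C$ as functions of $h$. They are then also algebraically independent as functions on $\mathcal U_n$. Outside a countable union of null sets, their values are algebraically independent over $\mathbb Q$.

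By Lemma 2, these values lie in $\mathbb Q(\xi)$, which has transcendence degree at most $s^2$. Thus $s^2\geq n-1$, and Theorem 1 gives the matching upper bound. □

For $e^x$ we take $g=x$, and for $\cos x$ we take $g=ix$. In both cases $x$ is not a polynomial in $t$, since otherwise $f''=(dt/dx)^2$ would be algebraic. The theorem also covers $x\log x$, with $g=\log x$ and $t=2\sqrt x$.

## 4. Conclusion

The combination of least absolute error and size $O(\nu)$, known for the parabola, holds for every conic. For every other algebraic curve with $f''\ne0$ it fails on almost every interval, where the optimal size is $2^{\nu/2}$ up to a factor $O(\sqrt\nu)$. It also fails on almost every interval without inflection points for the exponential and the cosine, so no refinement of the constructions in [9] can make them both compact and exactly optimal there.

These lower bounds concern the least error and, for the cubic, tolerances just above it. They do not rule out compact relaxations within a constant factor of that error, and Corollary 1 shows that a single spare binary variable can remove the obstruction. We count variables and constraints, and make no claim about coefficient sizes or the strength of the LP relaxations.

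It remains open whether the factor $\sqrt\nu$ can be removed, and whether conics and logarithms are the only analytic examples up to affine changes that preserve the vertical direction. The corresponding classification for the radial error used for cones in [9] is not addressed here.
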